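# THE DIRECTIONAL CONVERGENCE OF STEEPEST DESCENT IN SEMIALGEBRAIC NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steepest descent on a linear classifier maximizes the margin in the norm of the optimizer. For the spectral, $\ell_\infty$ and $\ell_1$ norms the maximizer need not be unique, and a recent counterexample, with a specially built norm and steps $\eta_t\asymp1/t$, shows that nonuniqueness can destroy directional convergence. We prove that no semialgebraic norm admits such a counterexample. With these steps, on every multiclass dataset whose risk has no minimizer and under every tie-breaking rule, the iterates converge in direction up to components that change no score gap. For spectral descent the whole weight matrix converges in direction. For $\eta_t\asymp t^{-a}$ we find a sharp threshold: normalized margins converge up to $1/(1-a)$ times the maximum margin, or $(2-a)/(1-a)$ times on separable data, and they can oscillate above it. The proof turns the square roots of the class probabilities into an inexact subgradient flow and establishes a non-oscillation theorem for such flows.

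## 1 INTRODUCTION

When cross-entropy has no minimizer, the weights of a linear classifier diverge, and their limiting direction describes what has been learned. For gradient descent this direction exists and maximizes the Euclidean margin (Soudry et al., 2018; Ji & Telgarsky, 2019). For steepest descent in another norm, the normalized margin converges to its maximum (Gunasekar et al., 2018; Fan et al., 2025). This determines a direction only when the maximizer is unique, which the norms behind spectral descent, sign descent and boosting do not guarantee.

Anonymous (2026) shows that the distinction matters. That paper proves margin convergence on multiclass nonseparable data, and directional convergence for strictly convex norms. It also builds a norm with infinitely many vertices for which the direction sweeps a segment forever under $\eta_t=\eta_0/(t+1)$. It asks which properties of the familiar non-strictly convex norms would force convergence.

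We show that it suffices for the unit ball to be defined by finitely many polynomial inequalities. Our contributions are as follows.

- **Directional convergence.** For every semialgebraic norm, all normalized score gaps converge under $\eta_t\asymp1/t$. Under larger steps they converge below an explicit threshold. We assume no uniqueness, genericity or separability (Section 3).
- **Non-oscillation under errors.** A subgradient curve of a nonsmooth semialgebraic function, perturbed by arbitrary errors of size $e^{-\nu\tau}$, cannot oscillate at any larger exponential scale (Section 4).
- **Sharpness.** The threshold cannot be raised, on either separable or nonseparable data (Section 5).

## 2 SETUP

We write $|\cdot|$ for the Euclidean norm and $d_A$ for the Euclidean distance to a nonempty set $A$. The constant $C$ may change from line to line, and $f\asymp g$ means that $f/g$ is bounded above and away from zero.

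**Classification.** The parameter $W$ lies in a Euclidean space. Example $i\in[N]$ has label $y_i\in[K]$ and linear score gaps $\Delta_{ic}(W)=\langle M_{ic},W\rangle$, with $M_{iy_i}=0$. Set
$$R(W)=\frac1N\sum_i\log\sum_ce^{\Delta_{ic}(W)},\qquad p_{ic}=\frac{e^{\Delta_{ic}}}{\sum_{c'}e^{\Delta_{ic'}}},\qquad\nabla R=\frac1N\sum_{i,c}p_{ic}M_{ic}.$$
The multiclass model has $M_{ic}=(\boldsymbol e_c-\boldsymbol e_{y_i})\boldsymbol x_i^\top$. Binary logistic regression with a single weight vector is also covered. Let $\mathcal S$ be the subspace on which all gaps vanish, and $\Pi$ the orthogonal projection onto $\mathcal S^\perp$.

**Maximum margin.** Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and let $\mathcal C=\{U:\Delta_{ic}(U)\le0\text{ for all }i,c\}$. Following Anonymous (2026), call a pair with $c\ne y_i$ *active* if its gap vanishes on $\mathcal C$, and let $\mathcal J_\star$ be the set of inactive pairs. The data are separable when no pair is active. We assume $\mathcal J_\star\neq\varnothing$, which means that $R$ has no minimizer. Put
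$$\gamma_\star=\max_{U\in\mathcal C,\ \|U\|\le1}\ \min_{(i,c)\in\mathcal J_\star}\{-\Delta_{ic}(U)\}>0.$$
Let $\mathcal U$ be the set of maximizers, and let $\Gamma=\max_{U\in\mathcal U}\max_{i,c}\{-\Delta_{ic}(U)\}$.

**Steepest descent.** From an arbitrary $W_0$, iterate
$$W_{t+1}=W_t-h_tS_t,\qquad S_t\in\mathcal F(W_t):=\operatorname*{arg\,max}_{\|S\|\le1}\langle\nabla R(W_t),S\rangle,\qquad h_t=\eta_t\|\nabla R(W_t)\|_*.$$
The choice of $S_t$ is arbitrary. Write $\tau_t=\sum_{j<t}h_j$ and $T_t=\sum_{j<t}\eta_j$. Let $\beta$ be a Lipschitz constant of $\nabla R$ from $\|\cdot\|$ to $\|\cdot\|_*$.

**Semialgebraic norms.** A set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is. Semialgebraic norms include the entrywise, Schatten and mixed norms with rational or infinite exponents. The class is closed under duals, sums, maxima and the formation of operator norms.

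**Subgradients.** We write $g\in\partial F(x)$ if $F(x+v)\ge F(x)+\langle g,v\rangle+o(|v|)$. If a curve $x(\cdot)$ and $F\circ x$ are both differentiable at some time, then applying this inequality on both sides of that time gives
$$(F\circ x)'=\langle g,x'\rangle\qquad\text{for every }g\in\partial F(x).\tag{1}$$

## 3 DIRECTIONAL CONVERGENCE

**Assumption 3.1.** *The steps satisfy $0<\eta_t\le1/\beta$, $T_t\to\infty$ and $\eta_t=O(T_t^{-b})$ for some $b>0$. On separable data $b=0$ is also allowed.*

The schedule $\eta_t\asymp t^{-a}$ has $b=a/(1-a)$. For $\eta_t\asymp1/t$, every $b$ is admissible.

**Theorem 3.2** (Convergence of all margins below a threshold)**.** *Let the norm be semialgebraic and let Assumption 3.1 hold. Set $\kappa=(2+b)\gamma_\star$ on separable data and $\kappa=(1+b)\gamma_\star$ otherwise. For every initialization, every tie-breaking rule and every pair $(i,c)$, the sequence*
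$$\min\Big\{\kappa,\ \frac{-\Delta_{ic}(W_t)}{\|W_t\|}\Big\}$$
*converges.*

**Corollary 3.3** (Directional convergence)**.** *For a semialgebraic norm, $\Pi W_t/\|W_t\|\to\Pi U$ for some $U\in\mathcal U$ in each of the following cases:*

- *(a) $\eta_t\le1/\beta$ and $\eta_t\asymp1/t$;*
- *(b) $\eta_t\le1/\beta$ and $\eta_t\asymp t^{-a}$, with $0<a<1$ and $a\ge1-\gamma_\star/\Gamma$;*
- *(c) normalized descent with $h_t=\eta_0/(t+1)$ and $0<\eta_0<1/\Gamma$;*
- *(d) the steepest flow $\dot W\in-\mathcal F(W)$.*

*The full parameter $W_t/\|W_t\|$ converges if $\mathcal S=\{0\}$. It also converges for multiclass spectral descent, in which $S_t$ is the polar factor from the compact singular value decomposition of the gradient.*

The projection $\Pi$ cannot be dropped in general. The rotation inside $\mathcal S$ in Proposition 6.2 of Anonymous (2026) uses a semialgebraic norm.

*Proof sketch.* Under steepest flow, the vector $(\sqrt{p_{ic}})$ follows the Euclidean subgradient flow of $\frac N4\|\nabla R\|_*$, which is semialgebraic in these coordinates. In the time $\tau$, the discrete iterates track this flow up to errors $e^{-(\kappa/2-o(1))\tau}$. A normalized margin is the exponential decay rate of some $p_{ic}$, and Theorem 4.1 shows that rates below $\kappa$ exist. Section A gives the proof. □

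## 4 NON-OSCILLATION UNDER ERRORS

**Theorem 4.1.** *Let $F:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic. Let $u:[0,\infty)\to\mathbb R^n$ be bounded and locally Lipschitz, with*
$$\operatorname{dist}\big(-\dot u(\tau),\partial F(u(\tau))\big)\le Ce^{-\nu\tau}\quad\text{for almost every }\tau.$$
*For every nonempty semialgebraic set $A$ and every $0<\alpha<\nu$, the function $e^{\alpha\tau}d_A(u(\tau))$ has a limit in $[0,\infty]$.*

The range of $\alpha$ is optimal, as $F=0$ and $u=e^{-\nu\tau}\sin\tau$ show.

*Proof sketch.* We induct on the dimension of a manifold $Y$ that the curve approaches. A Lyapunov function bounds the length of the rescaled displacement from $Y$. If the distance to $Y$ matches a semialgebraic scale, this finishes the step. Otherwise we let the scale follow the distance with hysteresis. Each reversal of the scale then lowers the Lyapunov function by a fixed amount, so there are finitely many reversals. Sections B–D give the proof. □

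## 5 THE THRESHOLD IS SHARP

**Theorem 5.1.** *Equip $\mathbb R^3$ with the norm $\max\{|x|,|y|+|z|\}$. Fix $a\in(0,1)$ and $b=a/(1-a)$. Let $m'>m>1+b$ (respectively, $m'>m>2+b$). There are a nonseparable (respectively, separable) binary dataset with $\gamma_\star=1$, and a steepest descent run with $\eta_t\le1/\beta$ and $\eta_t\asymp t^{-a}$, in which one normalized margin has lower limit $m$ and upper limit $m'$.*

Thus $a=1$ is the only exponent in $(0,1]$ for which $\eta_t\asymp t^{-a}$ guarantees directional convergence for all semialgebraic norms and datasets.

*Proof sketch.* Each step moves either $y$ or $z$. Above the threshold, the gradient caused by overshooting $y=0$ exceeds the gradient in $z$. Changing the steps by bounded factors turns this overshooting on and off for arbitrarily long periods. Section E gives the proof. □

## 6 RELATED WORK

**Implicit bias.** Margin maximization by steepest descent is known for linear models (Gunasekar et al., 2018; Fan et al., 2025; Anonymous, 2026). For homogeneous networks, accumulation directions satisfy KKT conditions (Tsilivis et al., 2025). Braun et al. (2026) point out that the spectral max-margin problem need not determine the direction.

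The closest convergence result without uniqueness that we know is by Abernethy et al. (2024). They show that exponential-loss minimizers approach the lexicographic maximum of a "stable" set, and that multiplicative weights with $O(1/t)$ rates does so on polytopes. They also show that compact convex sets can be unstable. We need no stability assumption.

**Dual dynamics.** Ji & Telgarsky (2021) view the example weights of gradient descent as a mirror descent. The square-root map from entropic to Euclidean flows is due to Akin (1979); see also Amid & Warmuth (2020).

**Tame gradient flows.** Kurdyka et al. (2000) proved Thom's gradient conjecture. Do et al. (2026a) extend it to all definable $C^1$ potentials, using a radial–angular Lyapunov function that is the precedent for our Lemma C.1. Do et al. (2026b) prove non-oscillation for exact gradient trajectories of such potentials. Their proof also treats bounded normal profiles and returning excursions, and they report a manuscript covering exact Clarke trajectories.

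Exact non-oscillation is therefore not our contribution. Those statements do not cover discrete iterates, which chatter across the kinks of the potential and lie on no trajectory, and we do not use them. Our proof borrows the talweg method (Kurdyka, 1998; Daniilidis & Drusvyatskiy, 2017) and barycentric spanners (Awerbuch & Kleinberg, 2008).

## 7 DISCUSSION

For semialgebraic norms, directional convergence can fail for only two reasons: motion that changes no score gap, and steps too large to resolve the larger margins. Our argument neither identifies the selected point of $\mathcal U$ nor gives a rate. It does not treat momentum, or normalized steps that decay more slowly than $1/t$. The schedule in Theorem 5.1 is adapted to the trajectory, so a particular schedule or norm may converge beyond the threshold.

## A FROM STEEPEST DESCENT TO A SUBGRADIENT FLOW

Write $\delta_t=R(W_t)-\inf R$ and $g_t=\|\nabla R(W_t)\|_*$. Let $\beta_t\le\beta$ be the Lipschitz constant of $\nabla R$ on the segment $[W_t,W_{t+1}]$. The next lemma adapts the reduced-risk argument of Anonymous (2026).

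**Lemma A.1.** *Under Assumption 3.1, $\tau_t\to\infty$, $\|W_t\|/\tau_t\to1$, and every accumulation point of $W_t/\tau_t$ lies in $\mathcal U$. Moreover,*
$$\sum_{j\ge t}\beta_jh_j^2\le e^{-(\kappa-o(1))\tau_t}.\tag{2}$$

*Proof.* Fix $U_\star\in\mathcal U$, and let $R_0$ be $R$ with the inactive terms deleted. If a direction has all active gaps nonpositive, adding a large multiple of $U_\star$ puts it in $\mathcal C$, so those gaps vanish. Hence $R_0$ is coercive as a function of the attainable vectors of active gaps. Its Hessian in these gaps is positive definite, and its minimum is $\inf R$. On a sublevel set of $R$, the active gaps are therefore bounded and $R_0-\inf R\le C\|\nabla R_0\|_*^2$.

Let $\zeta=\frac1N\sum_{\mathcal J_\star}p_{ic}$. Testing the gradient against $U_\star$ gives $g\ge\gamma_\star\zeta$. Also $\|\nabla R-\nabla R_0\|_*\le C\zeta$, and $\zeta\le R-R_0\le(1+o(1))\zeta$ as $\zeta\to0$. Thus, on each sublevel set,
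$$\zeta\le\delta\le(1+o(1))\,g/\gamma_\star\qquad\text{as }g\to0.\tag{3}$$

Smoothness gives $\delta_{t+1}\le\delta_t-(1-\beta_t\eta_t/2)h_tg_t$, and so $\sum_{j\ge t}\eta_jg_j^2\le2\delta_t$. Hence $\liminf g_t=0$. By (3) and monotonicity, $\delta_t\to0$, and then $g_t\le\sqrt{2\beta\delta_t}\to0$. Since $R$ has no minimizer, $\tau_t\to\infty$.

The Hessian of $R$ is bounded by $CR$, so $\beta_t\le C\delta_t$ on separable data. In all cases $\beta_t\eta_t\to0$, and (3) yields
$$\delta_t\le e^{-(\gamma_\star-o(1))\tau_t}.\tag{4}$$
Bounded risk keeps every $p_{iy_i}$ away from zero, so
$$-\Delta_{ic}(W_t)=-\log p_{ic}(W_t)+O(1).\tag{5}$$
By (3)–(5), inactive margins are at least $(\gamma_\star-o(1))\tau_t$. Active gaps are bounded, and $\|W_t\|\le\tau_t+\|W_0\|$. Accumulation points of $W_t/\tau_t$ thus lie in $\mathcal U$, whose elements have norm one.

Finally, let $j$ be the last index with $\tau_j\le\tau_t-1$. Cauchy–Schwarz gives $1\le(\sum_{j\le l<t}\eta_lg_l)^2\le2T_t\delta_j$, so $T_t\ge e^{(\gamma_\star-o(1))\tau_t}$. The left side of (2) is at most $2\delta_t\sup_{j\ge t}\beta_j\eta_j$, and (2) follows. □

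*Proof of Theorem 3.2.* For $u=(u_1,\dots,u_N)\in(\mathbb R^K)^N$, define
$$f_S(u)=\frac14\sum_i(2-|u_i|^2)\sum_cu_{ic}^2\,\Delta_{ic}(S),\qquad F(u)=\max_{\|S\|\le1}f_S(u).$$
The function $F$ is semialgebraic and locally Lipschitz. On the ball of radius $\sqrt N+1$, the Hessians of all these $f_S$ are bounded by some $B$, so $F+B|u|^2/2$ is convex there.

Interpolate linearly with $W(\tau_t)=W_t$, and set $\hat u_{ic}(\tau)=\sqrt{p_{ic}(W(\tau))}$. Then $|\hat u_i|=1$, and on $(\tau_t,\tau_{t+1})$,
$$\frac{d\hat u_{ic}}{d\tau}=-\frac{\hat u_{ic}}2\Big(\Delta_{ic}(S_t)-\sum_{c'}\hat u_{ic'}^2\Delta_{ic'}(S_t)\Big)=-\partial_{ic}f_{S_t}(\hat u).$$
Since $f_S(\hat u)=\frac N4\langle\nabla R(W(\tau)),S\rangle$, the defect $E=F(\hat u)-f_{S_t}(\hat u)$ lies in $[0,N\beta_th_t/2]$. Fix $0<\kappa'<\kappa$. By (2), $\int_\tau^\infty E\le Ce^{-\kappa'\tau}$.

Starting from $u=\hat u$ at a late time, solve
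$$\dot u\in-\partial F(u)-(B+\kappa')(u-\hat u).$$
This is a forced convex subgradient flow, so it has a Lipschitz solution for as long as $u$ stays inside the ball (Brezis, 1973). Add the subgradient inequality for $F$ at $u$ to the Taylor bound for $f_{S_t}\le F$ at $\hat u$. For $g\in\partial F(u)$ this gives
$$\langle\nabla f_{S_t}(\hat u)-g,\,u-\hat u\rangle\le E+B|u-\hat u|^2.$$
Hence $\frac{d}{d\tau}|u-\hat u|^2\le2E-2\kappa'|u-\hat u|^2$. It follows that $|u-\hat u|\le Ce^{-\kappa'\tau/2}$, with $C$ independent of the starting time. A late start therefore keeps $u$ in the ball forever.

Apply Theorem 4.1 with $\nu=\kappa'/2$ and $A=\{u_{ic}=0\}$, and let $\kappa'\uparrow\kappa$. Then $e^{2\alpha\tau}p_{ic}$ has a limit in $[0,\infty]$ whenever $0<2\alpha<\kappa$. No number in $(0,\kappa)$ can therefore lie strictly between the lower and upper limits of the nonnegative function $-\tau^{-1}\log p_{ic}$. Equation (5) and Lemma A.1 finish the proof. □

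*Proof of Corollary 3.3.* In (a) and (b) we may take $\kappa\ge\Gamma$. Every normalized margin has upper limit at most $\Gamma$, so all of them converge. They determine $\Pi W_t/\|W_t\|$.

In (c), $\tau_t=\eta_0\log t+O(1)$, so (2) holds with $\kappa=1/\eta_0>\Gamma\ge\gamma_\star$. The inequality $\delta_{t+1}\le\delta_t-h_tg_t+\beta h_t^2/2$ shows that $\delta_t$ converges and that $\sum h_tg_t<\infty$. By (3), $\delta_t\to0$ and
$$\delta_{t+1}\le\big(1-(\gamma_\star-o(1))h_t\big)\delta_t+Ch_te^{-\kappa\tau_t}.$$
This gives (4), and the rest of the argument is unchanged. In (d), (4) follows in the same way from $\dot\delta=-g$, and $E=0$.

In the multiclass model, $\mathcal S^\perp$ consists of the matrices with columns orthogonal to $\mathbf 1$ and rows in the span of the inputs. It contains the gradient and its compact polar factor. Hence spectral descent has $W_t-W_0\in\mathcal S^\perp$. □

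## B SEMIALGEBRAIC PRELIMINARIES

We use the following standard facts (Bochnak et al., 1998):

- Smooth cell decomposition and choice are available, with parameters.
- The frontier of a set has smaller dimension than the set.
- In a family of univariate functions, the number of monotone pieces is bounded.
- A univariate function grows at most polynomially. If it tends to zero, it does so at a power rate.

We also use the *preparation theorem* (van den Dries & Speissegger, 2002). It states that the domain of a positive semialgebraic function $\mu(\theta,s)$, $s\in\mathbb R$, splits into finitely many semialgebraic pieces on each of which $\mu\asymp a(\theta)|s-\sigma(\theta)|^q$. Here $a$ and $\sigma$ are semialgebraic and $q\in\mathbb Q$.

A *sheet* $Y$ is the graph of a smooth semialgebraic map with bounded derivative over an open subset of a coordinate $k$-plane. Every $k$-dimensional semialgebraic set is a finite union of sheets and a set of smaller dimension. To see this, split it according to the largest minor of the tangent plane and decompose into cells.

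A *scale* is a positive semialgebraic function on $Y$. A semialgebraic set is *thin* if its dimension is smaller than that of the manifold under discussion. Deleting a closed thin set from $Y$ does not change $d_Y$, so finitely many given scales may be assumed smooth.

**Lemma B.1** (Lifting)**.** *Let $\Theta$ be a semialgebraic manifold, $\mathcal Z\subset\Theta\times\mathbb R^m$ a semialgebraic set, and $f$ a bounded semialgebraic map on $\mathcal Z$. There is a bounded semialgebraic map $\phi$ on $\Theta$, smooth off a closed thin set $\Theta_0$, with the following property. For every $(\theta,z)\in\mathcal Z$ with $\theta\notin\Theta_0$ and every $v\in T_\theta\Theta$, some $C^1$ curve in $\mathcal Z$ through $(\theta,z)$ has, at that point,*
$$\theta'=v,\qquad|f'|\le|D\phi(\theta)v|.$$
*This "lift" can be kept in one piece of a prescribed finite semialgebraic partition, with finitely many prescribed semialgebraic functions $C^1$ along it.*

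*Proof.* By cell decomposition, we may assume that $\Theta$ is an open cell and that $\mathcal Z$ is one cell over it, on which all the functions are smooth. Let $Q_z(v)$ be the minimum of $|Df\,\xi|^2$ over tangent vectors $\xi$ at $(\theta,z)$ that project to $v$. This is a nonnegative quadratic form.

We claim that $\sup_z\operatorname{tr}Q_z<\infty$ for $\theta$ off a thin set. Otherwise, over some box there is a semialgebraic family of sections $\sigma_L$ with $\operatorname{tr}Q_{\sigma_L}\ge L^2$. Then $|D(f\circ\sigma_L)|\ge L$ almost everywhere. But $f\circ\sigma_L$ is uniformly bounded and has boundedly many monotone pieces on coordinate lines. So $\int|D(f\circ\sigma_L)|$ is bounded in $L$, a contradiction.

For the remaining $\theta$, choose semialgebraically a basis $Q_{\sigma_i(\theta)}$ of the span of the $Q_z$ whose volume is at least half the supremum. By Cramer's rule, each $Q_z$ has coefficients of size at most $2$ in this basis. Wherever the sections are smooth, $Q_z(v)\le2\sum_i|D(f\circ\sigma_i)v|^2$. Take $\phi=\sqrt2\,(f\circ\sigma_i)_i$. □

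**Lemma B.2** (Derivative bound)**.** *For every semialgebraic function $a$ on a sheet $Y$, there is a nonempty closed thin set $Z\supset\overline Y\setminus Y$ such that $|Da|\le C|a|/d_Z$ on $Y\setminus Z$.*

*Proof.* Work in the base coordinates $\xi$. Choose a nonempty closed thin set $Z_0$ that contains the boundary of the base. Require that, on each remaining component, either $a=0$, or $a$ is smooth and $a$, $\partial_i\log|a|$ and $\partial_i^2\log|a|$ have constant signs.

Put $H=d_{Z_0}(\xi)\,|\partial_i\log|a|(\xi)|$. Moving a distance $d_{Z_0}/2$ in one of the directions $\pm\boldsymbol e_i$ multiplies or divides $|a|$ by at least $e^{H/2}$. This factor is semialgebraic in $\xi$. If $H$ were unbounded, its infimum over $\{H\ge v\}$ would be a semialgebraic function growing exponentially in $v$. So $H$ is bounded.

Let $Z$ be the part of $\overline Y$ above $Z_0$. The bounded slope of $Y$ gives $d_Z\asymp d_{Z_0}$. □

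**Lemma B.3** (Walls)**.** *Let $\phi(c,\rho)$ be a bounded semialgebraic map on $Y\times(0,\infty)$, and let $\Theta_0$ be thin in this product. There are finitely many scales $a_j$, called walls, a rational $q>0$, a bounded semialgebraic map $\psi$ on $Y$, and a set $Z$ thin relative to $Y$, with the following property. Put $\chi_j=\min\{\rho/a_j,a_j/\rho\}$ and $\chi=\max_j\chi_j$. Where $c\notin Z$ and $\chi\le\frac12$, we have $(c,\rho)\notin\Theta_0$, the map $\phi$ is smooth, and along every velocity*
$$|\dot\phi|\le|\dot\psi|+C\sum_j\Big|\frac{d}{d\tau}\chi_j^q\Big|.\tag{6}$$
*Consequently $\rho|D\phi|\le C(\chi^q+\rho/d_Z(c))$ there.*

*Proof.* Take a cell decomposition adapted to $\Theta_0$. Require that, on its open cells, $\phi$ is smooth and each component of $\rho\partial_\rho\phi$ has constant sign and is monotone in $\rho$. Let the $a_j$ be the cell boundaries, together with $1$.

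Integrating in $\log\rho$ towards one of the two neighboring boundaries gives $|\rho\partial_\rho\phi|\le C/\log(1/\chi)$. The supremum of the left side over $\{\chi\le v\}$ is semialgebraic in $v$ and tends to zero. Hence
$$|\rho\partial_\rho\phi|\le C\chi^q\le C\sum_j|\rho\partial_\rho\chi_j^q|.$$
Apply Lemma B.1 over $Y$ to $(\phi,(\chi_j^q)_j)$, and let $\psi$ be a large multiple of the resulting map. A velocity differs from the lift of its $c$-component only in the $\rho$ direction, which proves (6). The last claim follows from Lemma B.2 applied to $\psi$ and the $a_j$. □

## C A LYAPUNOV FUNCTION

Let $F$ be locally Lipschitz and semialgebraic. Let $Y$ be a sheet with tangent projector $P=P(c)$, and let $\omega$ be a smooth semialgebraic gradient field on $Y$. For $\theta=(c,\rho)\in\Theta=Y\times(0,\infty)$, write
$$x=c+\rho y,\qquad G=F(x)/\rho^2,\qquad\mu_0=(1+|c|)^{-2}.$$
We constrain $y$ in one of two ways.

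- **Ball.** $Py=-\frac12\rho|y|^2\omega$ and $|y|\le1$. A direction $\theta'=(c',\rho')$ is *free* if $\rho'=\rho\langle\omega,c'\rangle$.
- **Sphere.** $\omega=0$, $Py=0$ and $|y|=1$. Every direction is *free*.

**Lemma C.1.** *In either setting there are an absolute constant $\epsilon_0>0$, a closed thin set $\Theta_0\subset\Theta$, a bounded semialgebraic map $\phi$ on $\Theta$, and a bounded function $\Psi(\theta,s)$ with the following property. Suppose a locally Lipschitz curve $(\theta,y)$ obeys the constraint and satisfies:*

- *(H1) $\theta\notin\Theta_0$, $\rho|\omega|\le1$ and $\rho|D\phi(\theta)|\le\epsilon_0$;*
- *(H2) $\operatorname{dist}(-\dot x,\partial F(x))\le\rho\mu_0$ almost everywhere;*
- *(H3) at almost every time, $\dot\theta$ is free or $|y|\in\{\frac12,1\}$.*

*Then $V=\Psi(\theta,G)$ is locally Lipschitz, and almost everywhere*
$$\dot V\le-|\dot y|\,\mathbf 1\{\dot\theta\text{ free}\}+C(|\dot\phi|+\mu_0).\tag{7}$$
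*If $\omega$ ranges over a semialgebraic family, then $\Theta_0$ and $\phi$ can be chosen in a semialgebraic family.*

*Proof.* **1. Two identities.** Call $(\theta',y')$ *tangent* if it satisfies the linearized equality constraints, and put $A\theta'=c'+\rho'y$. In the ball setting, a free direction has $|A\theta'|^2=|c'|^2$, because $\langle c',y\rangle=-\frac12|y|^2\rho'$. In the sphere setting, $|A\theta'|=|\theta'|$. So on free directions the form $\langle A\cdot,A\cdot\rangle$ does not depend on $y$. When $\rho|\omega|\le1$, it is comparable to the Euclidean form.

For two tangent vectors $(\dot\theta,\dot y)$ and $(\theta',y')$ with free directions,
$$\langle A\theta',\dot y\rangle=\langle A\dot\theta,y'\rangle.\tag{8}$$
Indeed, pairing the linearized constraint with $c'$ shows that the left side equals
$$-\langle\dot Pc',y\rangle-\tfrac12\rho|y|^2\big(\langle\omega,\dot c\rangle\langle\omega,c'\rangle+\langle\dot\omega,c'\rangle\big).$$
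Here $\dot Pc'$ is the second fundamental form and $\langle\dot\omega,c'\rangle$ is a Hessian. The expression is therefore symmetric in $\dot c$ and $c'$.

A *state* consists of a constrained point $(\theta,y)$, a tangent vector $(\dot\theta,\dot y)$ with $\dot\theta$ free, and a vector $e$ with $|e|\le\mu_0$, such that
$$g=\rho e-A\dot\theta-\rho\dot y\in\partial F(x).$$
If $(0,\xi)$ is tangent, then (8) gives $\langle A\dot\theta,\xi\rangle=0$. Hence
$$\langle g,\xi\rangle=\rho\langle e-\dot y,\xi\rangle.\tag{9}$$

**2. Construction of $\Psi$.** Apply Lemma B.1 to the constrained triples $(\theta,y_1,y_2)$ with $F(x_1)=F(x_2)$, taking $f=(y_1,y_2)$. Require that $F$ be differentiable along lifts and that the conditions $|y_1|=\frac12$ and $|y_1|=1$ be preserved. Call these *paired lifts*, and call the resulting map $\phi_0$. Define
$$\mu(\theta,s)=\inf\big\{|\dot y|+|D\phi_0\dot\theta|+\mu_0:\ \text{states over }\theta\text{ with }G=s\big\}\in[\mu_0,\infty].$$

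Where $\mu<\infty$, choose semialgebraically a state whose value is at most $2\mu$, at a point $y(\theta,s)$. Differentiating $G=s$ and using (1) and (9) gives $1\le2\mu|\partial_sy|$. The curves $y(\theta,\cdot)$ have uniformly bounded length, so $\int ds/\mu\le C$.

Apply the preparation theorem. For $\theta$ off a thin set, $\{\mu<\infty\}$ consists of finitely many smooth graphs and open bands. The bands are bounded in $s$. On each of them $\mu\asymp a|s-\sigma|^q$, with $s\ne\sigma$. For each band, take a primitive in $s$ of $a^{-1}|s-\sigma|^{-q}$ that vanishes at one end, and extend it constantly in $s$ on both sides. A large multiple $\Psi$ of the sum of these primitives is bounded and satisfies
$$4/\mu\le\partial_s\Psi\le C/\mu\quad\text{on the bands}.$$
It is locally Lipschitz for $\theta$ off a thin set, because $\mu\ge\mu_0$ forces $q\le0$ whenever $\sigma$ is an end of the band.

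The primitives are semialgebraic unless $q=1$. In that case, let $|s-\sigma|$ range over $(b_1,b_2)$. Where $b_2\le2b_1$, we may use the exponent $0$ instead. Elsewhere the primitive is $\pm w\log v$, with $w=1/a$ and $v=|s-\sigma|/b_1$. The bound $w\le C/\log(b_2/b_1)$ improves, by semialgebraicity, to $w\le C(b_2/b_1)^{-2\epsilon}$ for some rational $\epsilon>0$. Thus $wv^\epsilon$ and $\sqrt w$ are bounded, $\log v\le C/\sqrt w$, and
$$|(w\log v)'|=\big|w'\log v+\epsilon^{-1}\big(v^{-\epsilon}(wv^\epsilon)'-w'\big)\big|\le C\big(|(\sqrt w)'|+|(wv^\epsilon)'|\big).$$

In every case, then, the derivative of $\Psi$ is dominated by that of a bounded semialgebraic map. Lemma B.1 gives a map $\phi_1$ and, through each constrained point, *second lifts* of any direction $\theta'$ with
$$|y''|+|V''|\le C|D\phi_1\theta'|.$$
Double primes denote first derivatives along a second lift. We require these lifts to preserve each graph, each band, and the conditions $|y|=\frac12$ and $|y|=1$, with $G$ differentiable along them.

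Set $\phi=(\phi_0,\phi_1)$, and let $\Theta_0$ collect the discarded thin sets. The construction uses only decomposition, choice and preparation, all of which allow parameters. The bound on $\int ds/\mu$ is uniform in a family, and hence so is $\epsilon$. This proves the assertion about families.

**3. Comparison of velocities on one level.** Fix a typical time on the curve. Write $\dot\theta=\dot\theta_1+(0,\rho l)$ with $\dot\theta_1$ free, taking $l=0$ if $\dot\theta$ is free. If $l\ne0$, then $|y|\in\{\frac12,1\}$ and $\langle y,\dot y\rangle=0$.

In the ball setting the vector $((0,\rho),-y)$ is tangent. Hence, by (H2), $\dot\theta_1$ and $\dot y_1=\dot y+ly$ form a state at $y_1=y$, with some error $e_1$. Let $\mu=\mu(\theta,G)$. Take a second state, indexed by 2, on the same level and of value at most $2\mu$.

Take the paired lift of $\theta'=\dot\theta_1-\dot\theta_2$. By (H1), $\rho|y_i'|\le|\theta'|$ and $|x_i'|\le C|\theta'|$. By (1) and (8),
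$$-F(x_i)'=\langle A\dot\theta_i,A\theta'\rangle+\rho\langle A\theta',\dot y_i\rangle+\rho\langle\dot y_i-e_i,x_i'\rangle\qquad(i=1,2),$$
where $A$ is evaluated at $y_i$. The left sides agree, and the first form does not depend on $y_i$. Subtracting gives
$$|\dot\theta_1-\dot\theta_2|\le C\rho(|\dot y_1|+\mu).$$

If $l\ne0$, also take the paired lift of $(0,\rho)$. Now $x_i'=\rho(y_i+y_i')$, the vector $(0,y_i+y_i')$ is tangent, and $|y_i'|\le1$. By (9),
$$\langle\dot y+ly-e_1,\,y+y_1'\rangle=\langle\dot y_2-e_2,\,y_2+y_2'\rangle.$$
Since $\langle y,y+y_1'\rangle=|y|^2\ge\frac14$, we obtain $|l|\le C(|\dot y|+\mu)$.

Together these bounds give $|\dot\theta-\dot\theta_2|\le C\rho(|\dot y|+\mu)$, with an absolute constant. For small $\epsilon_0$, (H1) then implies
$$m:=|D\phi_0\dot\theta|+\mu_0\le3\mu+|\dot y|/8,\qquad\text{and hence}\qquad m^2\le6\mu m+|\dot y|^2/16.\tag{10}$$

**4. Descent.** Take either kind of lift of $\dot\theta$ through $(\theta,y)$, and denote its derivatives by primes. Since $l\langle y,\dot y-y'\rangle=0$, equations (1) and (9) give
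$$\dot G-G'=-\langle\dot y-e_1,\dot y-y'\rangle.\tag{11}$$

At almost every time when $(\theta,G)$ lies on one of the graphs, the second lift has $G''=\dot G$ and $V''=\dot V$. Then (11) gives $|\dot y|\le|e_1|+|y''|$, and (7) follows.

On a band, use the paired lift. By (10) and (11),
$$\dot G-G'\le-\tfrac12|\dot y|^2+m^2\le-\tfrac14|\dot y|^2+6\mu m.$$
Along this lift both points have the same value of $V$. Comparing with the second lift at $y_2$ and using (9), we get
$$|V'|\le|V''|+2\mu\,\partial_s\Psi\,|y_2'-y_2''|\le C|\dot\phi|.$$
Therefore
$$\dot V=\partial_s\Psi\,(\dot G-G')+V'\le-|\dot y|^2/\mu+C(|\dot\phi|+\mu_0).$$
If $\dot\theta$ is free, the actual velocity is itself a state. Then $\mu\le|\dot y|+m$, so $|\dot y|^2/\mu\ge|\dot y|-m$. This proves (7). □

## D PROOF OF NON-OSCILLATION

Suppose, for contradiction, that $e^{\alpha\tau}d_A(u)$ has no limit. Pass to the curve $x=(\tau,e^{-\alpha\tau},u)$ and the potential $-x_1+\alpha x_2^2/2+F(u)$. The error bound is unchanged. We again write $F$ for the potential and $n$ for the dimension, and we regard $d_A$ as a function of $x$. Fix a rational $p\in(1,\nu/\alpha)$. All statements below concern sufficiently late times.

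### D.1 The induction

Let $\operatorname{lip}f$ denote the local Lipschitz constant of $f$. Call a nonempty semialgebraic set $Z$ *good* if:

- (G1) $d_Z(x)/x_2^p\to\infty$;
- (G2) for every bounded semialgebraic $f$ and every $C$, the derivative of $f(x(\tau))$ is absolutely integrable over the late times at which $\operatorname{lip}f(x)\le C/d_Z(x)$.

We shall prove that every such set of dimension less than $n$ is good. This is the desired contradiction, because for some $L>0$ the curve meets the hypersurface $\{d_A=Lx_2\}$ at arbitrarily late times. Finite unions of good sets are good, so it suffices to treat points and sheets.

Call a locally Lipschitz curve in a semialgebraic manifold *tame* if it eventually avoids each thin set, and each bounded semialgebraic function has finite variation along a tail of it.

**Lemma D.1.** *Suppose $x=c(\theta)+\rho(\theta)y$, where $c$ and $\rho>0$ are semialgebraic, $\theta$ is tame, and $y$ has finite length. If $\rho\le Cd_Y(x)$, then $Y$ satisfies (G2).*

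*Proof.* Apply Lemma B.1 to $(y,f(c+\rho y))$, with $y$ restricted to a large ball. Comparing the curve with its lift gives
$$|\dot f|\le|f'|+\rho\operatorname{lip}f\,|\dot y-y'|\le C(|\dot\phi|+|\dot y|),$$
which is integrable. □

By (1), $F(u)$ decreases at rate at least $\frac12|\dot u|^2-Ce^{-2\nu\tau}$ for the original potential. Thus $\int|\dot u|^2<\infty$, and Cauchy–Schwarz shows that $x/\tau$ has finite length. Lemma D.1 with $\theta=\rho=\tau$ shows that points are good.

Now let $Y$ be a sheet of dimension $1\le k<n$, and assume that all sets of dimension less than $k$ are good. From here on, these are the thin sets in $\mathbb R^n$. Write $d=d_Y(x(\tau))$.

For thin $Z$, the function $d_Y/(d_Y+d_Z)$ has local Lipschitz constant at most $1/d_Z$. It therefore converges along $x$. If the limit is positive for some $Z$, then $Y$ is good. So assume
$$d=o(d_Z(x))\qquad\text{for every thin }Z.\tag{12}$$

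### D.2 Projections and scales

Let $r$ be a scale and $\omega=\nabla_Y\log r$. By Lemma B.2, there is a thin set $Z$ such that $\omega$ and the second derivatives of the graph are $O(1/d_Z)$, and $D\omega=O(1/d_Z^2)$. Consider the equation
$$P(x-c)=-\tfrac12|x-c|^2\omega(c),\qquad c\in Y.$$
Rescale so that $d_Z(x)=1$. In the graph parametrization $c(\xi)$, the equation has Jacobian $-Dc^\top Dc+O(|x-c|)$. Where $d_Y/d_Z$ is small, the implicit function theorem thus gives a unique solution $c_r(x)$ within distance $2d_Y(x)$ of $x$. This solution is smooth and semialgebraic. It satisfies
$$|Dc_r|\le C,\qquad|c_r-c|\le Cd_Y^2/d_Z,$$
where $c$ now denotes the nearest point of $Y$, which is the case $r=1$.

By (12), Lemma B.2 and (G2), every curve $c_r(x(\tau))$ is tame in $Y$. We evaluate scales at $c$ unless stated otherwise. The ratio of two scales has a limit in $[0,\infty]$, because $a/(a+a')$ has finite variation.

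Write $f\approx f'$ if $f/f'\to1$ and this ratio has an absolutely integrable derivative on the late times at which it is defined. For every scale $a$,
$$a(c_r)\approx a(c),\qquad|x-c_r|\approx d.\tag{13}$$
Both statements follow from (G2), because both ratios have gradient $O(1/d_Z)$ for a suitable thin $Z$. For the first ratio, use Lemma B.2. For the second, use
$$\nabla\log|x-c_r|=\frac{x-c_r}{|x-c_r|^2}+\tfrac12Dc_r^\top\omega,\qquad\Big|\frac{x-c_r}{|x-c_r|^2}-\frac{x-c}{d^2}\Big|=\frac{|c_r-c|}{|x-c_r|\,d}.$$

**Applying Lemma C.1.** For a locally Lipschitz function $\lambda(\tau)>0$, put
$$\rho=\lambda r(c_r),\qquad\theta=(c_r,\rho),\qquad y=(x-c_r)/\rho.\tag{14}$$
The ball constraint holds when $|y|\le1$, and $\dot\theta$ is free when $\dot\lambda=0$. The *walls of $r$* are those given by Lemma B.3 for the pair $(\phi,\Theta_0)$ of Lemma C.1.

Condition (H1) holds at late times if $\rho$ is separated from these walls by a large enough factor and $\rho=o(d_Z)$ for every thin $Z$. Applying (12) to a point gives $|c_r|\asymp\tau$. Hence $\mu_0\asymp\tau^{-2}$ is integrable. Since $p\alpha<\nu$, condition (H2) holds at late times whenever $\rho\ge x_2^p/C$.

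**Staying above the errors.** If (G1) holds for $Y$, put $r_0=0$. Otherwise $d=O(x_2^p)$ along some sequence of times. Along that sequence, the second coordinate $c^{(2)}$ of $c$ is asymptotic to $x_2$. By tameness, $c^{(2)}$ is eventually positive and tends to zero. Let $r_0$ be the scale equal to $(c^{(2)})^p$ where $c^{(2)}>0$, and to $1$ elsewhere.

If $d=O(r_0)$, then $d_A(x)/x_2$ would have the same limit as $d_A(c)/c^{(2)}$. That limit exists by tameness, contrary to our standing assumption. So, if (G1) fails,
$$\liminf d/r_0<\infty=\limsup d/r_0.\tag{15}$$
In both cases $\max\{d,r_0\}\ge x_2^p/C$; in the second case this is because $d\ge x_2/2$ or $c^{(2)}\ge x_2/2$. Every radius $\rho$ used below is at least a constant multiple of $\max\{d,r_0\}$, so (H2) always holds.

**Lemma D.2.** *Every scale is comparable, along $c(\tau)$, to a monomial $\prod_ir_i^{\zeta_i}$ with rational exponents in one fixed finite list of scales. The walls of all these monomials fall into finitely many comparability classes.*

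*Proof.* Any $k+1$ scales satisfy a nonzero polynomial relation, and two of its terms must be comparable. A maximal list that is multiplicatively independent modulo $\asymp$ is therefore finite. This proves the first claim.

The fields $\sum_i\zeta_i\nabla_Y\log r_i$, for real $\zeta$, form a semialgebraic family. By Lemma C.1 and cell decomposition with parameters, their walls form one too. Each wall $a$ thus solves a nontrivial equation $\sum_lq_l(\xi)a^l=0$ in the base coordinates, of degree bounded independently of $\zeta$. Hence $a^{l-l'}\asymp|q_{l'}/q_l|$ for some $l\ne l'$. Nonzero polynomials of pairwise incomparable sizes are linearly independent. Those of bounded degree therefore have finitely many sizes. □

### D.3 The distance matches a scale

Suppose $0<\limsup d/r<\infty$ for some scale $r$. Since ratios of scales converge, (12) and (15) give $r=o(d_Z)$ for every thin $Z$, and $r_0=o(r)$.

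Use (14) with a constant $\lambda$, chosen so large that $|y|<1$ and $\rho$ is well separated from the walls. Since $c_r$ is tame, $\dot\phi$ is integrable. By (7), $y$ has finite length.

It follows that $d/r$ converges to a positive number. This excludes (15), so (G1) holds. Lemma D.1 gives (G2).

### D.4 The distance lies between scales

In the remaining case, every scale $r$ is either *upper*, meaning $d/r\to0$, or *lower*, meaning $\limsup d/r=\infty$. Each lower scale is negligible compared with each upper scale. By (12), the distance to any thin set is upper.

Take any finite set of scales that represents all the wall classes of Lemma D.2. Require it to contain an upper scale, a lower scale if one exists, and $r_0$ if $r_0\ne0$. Choose monomials $r_+$ and $r_-$ comparable to its smallest upper and its largest lower member. Every wall of $r_+$ or $r_-$ is then either at least $r_+/C$ or at most $Cr_-$. If no lower scale exists, then $r_0=0$ and $d>0$. In that case, omit all terms indexed by $-$ and skip Step 2.

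We use the *play operator* (Krasnosel'skii & Pokrovskii, 1989). Given a positive locally Lipschitz input $v$ and an initial value in $[v,2v]$, it produces a locally Lipschitz function $\lambda\in[v,2v]$. This function increases only when $\lambda=v$ and decreases only when $\lambda=2v$.

**1. Intervals inside the gap.** Let $I$ be a late compact interval on which $d/r_+\le\varepsilon$ and $r_-/d\le\varepsilon$. For $r=r_\pm$, use (14) with $\lambda_\pm$ the play of $|x-c_r|/r(c_r)$, started from any admissible value. Then $|y_\pm|\in[\frac12,1]$, and (H3) holds. For small $\varepsilon$, (H1) holds as well.

Let $\ell_\pm$ be the variation of $|y_\pm|$ on $I$. It accrues only at times when $\dot\lambda_\pm=0$. Each reversal of $\lambda_\pm$ requires $|y_\pm|$ to cross $[\frac12,1]$, so $\lambda_\pm$ has at most $2+2\ell_\pm$ monotone pieces. Since $\lambda_+$ and $1/\lambda_-$ are $O(\varepsilon)$,
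$$\operatorname{Var}_I\lambda_+^q+\operatorname{Var}_I\lambda_-^{-q}\le C\varepsilon^q(1+\ell_++\ell_-).$$

By (13), an upper wall $a$ and a lower wall $a'$ of $r_\pm$ satisfy
$$\frac{\rho_\pm}{a(c_{r_\pm})}\approx\lambda_+\frac{|y_+|}{|y_\pm|}\frac{r_+}{a},\qquad\frac{a'(c_{r_\pm})}{\rho_\pm}\approx\frac1{\lambda_-}\frac{|y_\pm|}{|y_-|}\frac{a'}{r_-}.\tag{16}$$
The factors $(r_+/a)^q$ and $(a'/r_-)^q$ are bounded along $c$, so they have finite variation. Applying (6), with a common exponent $q$, gives
$$\int_I(|\dot\phi_\pm|+\mu_0)\le C\varepsilon^q(1+\ell_++\ell_-)+o(1),$$
where $o(1)\to0$ as $\inf I\to\infty$. By (7), $\ell_\pm\le C+C\int_I(|\dot\phi_\pm|+\mu_0)$. For small $\varepsilon$ these inequalities combine to give
$$\ell_++\ell_-\le C,\qquad\int_I(|\dot\phi_\pm|+\mu_0)\le C\varepsilon^q+o(1).\tag{17}$$
The constants are independent of $I$ and $\varepsilon$.

**2. The curve stops returning to $r_-$.** Fix a large $L$. On a whole tail, use (14) with $r=r_-$ and with $\lambda$ the play of
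$$\max\{|x-c_r|/r(c_r),\ L/2\},$$
started at a value at least $L$. Then $\lambda\ge L$ and $|y|\le1$, and (H1)–(H3) hold throughout.

On $\{\lambda=L\}$, we have $\phi=\phi(c_r,Lr(c_r))$. By tameness, the error term in (7) is integrable over this set.

Consider a bounded component of $\{\lambda>L\}$, other than an initial one. On it, $\lambda$ is the play from Step 1, with $\varepsilon=3/L$. The component begins with $|y|=1$ and ends with $|y|=\frac12$. By (7) and (17), $V$ falls across it by at least $\frac12-CL^{-q}-o(1)\ge\frac14$.

Since $V$ is bounded, there are finitely many such components. Since $r_-$ is lower, $\lambda$ is unbounded, and hence $\lambda>L$ eventually. As $L$ can be arbitrarily large, $d/r_-\to\infty$. This excludes (15) and proves (G1).

**3. The angular motion.** Step 1 now applies on an entire tail. Thus $|y_\pm|$ has finite variation and $\lambda_\pm$ is eventually monotone.

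Any given scale $a$ could have been included in our finite set. By the factorizations in (16), for every scale $a$ and rational $q>0$, the function $\min\{d/a,a/d\}^q$ therefore tends to zero with finite variation. Lemma B.3 now shows that $(c,d)$ is tame in $Y\times(0,\infty)$. It also shows that $d\,|D\phi(c,d)|\to0$ for every bounded semialgebraic $\phi$.

Apply Lemma C.1 in the sphere setting, with $\theta=(c,d)$ and $y=(x-c)/d$. Every direction is free, so $y$ has finite length. Lemma D.1 gives (G2). Thus $Y$ is good, which completes the induction and the proof of Theorem 4.1. □

## E COUNTEREXAMPLE ABOVE THE THRESHOLD

We prove Theorem 5.1. Write the parameter as $(x,y,z)$, and list each input multiplied by its label. Both datasets contain $(m,0,m'-m)$.

- The nonseparable dataset adds $(1,0,0)$ and $(0,\pm1,0)$. For it, set $\sigma=0$.
- The separable dataset adds $(1,\pm1,0)$. For it, set $\sigma=1$.

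In both cases $\gamma_\star=1$ and $m-\sigma>1+b$.

Start at $(0,1,0)$. Put $\bar\eta_t=\eta_0(t+1)^{-a}$ and $\bar h_t=\bar\eta_tg_t$. We will choose $\eta_t\in[\bar\eta_t/5,2\bar\eta_t]$, with $\eta_0$ so small that $\eta_t\le1/\beta$ and $h_t\le1$.

The dual norm is $|g_1|+\max\{|g_2|,|g_3|\}$. Each step therefore increases $x$ by $h_t$. It also either moves $y$ by $h_t$ in the direction of zero, or increases $z$ by $h_t$. We break ties in favor of $y$. Thus $x_t=\tau_t$, $|y_t|\le1$ and $0\le z_t\le\tau_t$, and
$$-\partial_xR\asymp e^{-\tau_t},\qquad|\partial_yR|\asymp|y_t|e^{-\sigma\tau_t},\qquad-\partial_zR\asymp e^{-m\tau_t-(m'-m)z_t}.$$
A $y$-step is forced when $|y_t|\ge Ce^{-(m-\sigma)\tau_t}$. A $z$-step is forced when $|y_t|\le e^{-m'\tau_t}/C$.

From $e^{\tau_{t+1}}-e^{\tau_t}\ge\eta_t/C$ we get $e^{\tau_t}\ge t^{1-a}/C$. Hence $\bar h_t\ge e^{-(1+b)\tau_t}/C$. Smoothness also gives $\bar h_t\le2\bar h_{t-1}$.

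**Overshooting.** By default, use $h_t=\bar h_t$ on $z$-steps. On $y$-steps, choose $h_t\in\{\bar h_t,2\bar h_t\}$ so that $|y_{t+1}|\ge\bar h_t/2$. Since $m-\sigma>1+b$, at late times this forces another $y$-step. The default rule thus freezes $z$ for as long as we wish.

**Landing.** During this phase $\sum h_t=\infty$, so $y$ crosses zero arbitrarily late. Just before a crossing,
$$\bar h_t/4\le\bar h_{t-1}/2\le|y_t|\le2\bar h_t.$$
At such a time we may instead take $h_t$ slightly smaller than $|y_t|$. This makes $y_{t+1}$ nonzero and as small as we wish, so $z$-steps follow for an arbitrarily long $\tau$-interval. Because $y\ne0$, a $y$-step eventually occurs again, and we return to the default rule.

Alternate the two phases, prolonging the $j$-th pair until $z_t/\tau_t\le1/j$ and $z_t/\tau_t\ge1-1/j$, respectively. The parameter has norm $\tau_t+O(1)$. The normalized margin of $(m,0,m'-m)$ is therefore $m+(m'-m)z_t/\tau_t+o(1)$, which has lower limit $m$ and upper limit $m'$. □
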